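# Trading off circulant size and convergence rate: the sharp threshold 3n − 1 for the Toeplitz embedding iteration with complex free entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Domínguez solve $n$ Toeplitz equations by embedding them in a circulant system and multiplying alternately by the circulant and its inverse. Their convergence guarantee covers certain positive definite matrices, all with condition number below $3+2\sqrt2$. We keep the iteration and choose the free entries of the circulant differently, allowing complex values. For every nonsingular Toeplitz matrix of order $n\ge2$ and every circulant size $m\ge3n-1$, the spectral radius of the iteration can be made arbitrarily small. The threshold is sharp: for $2n\le m\le3n-2$, the best spectral radius is below one for each Hermitian positive definite Toeplitz matrix, but its supremum over these matrices is one. For $m\ge4n$, every nonsingular Toeplitz matrix has an embedding that terminates in at most $n$ steps in exact arithmetic. These are existence results. We also construct, by FFTs, an embedding of size $4n$ that contracts the energy norm of the error by $(\kappa-1)^2/(\kappa^2+6\kappa+1)$, for a positive definite matrix with known spectral bounds of ratio $\kappa$. For $n\ge3$ this factor is optimal in the worst case.

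*Keywords:* Toeplitz matrices, circulant embeddings, stationary iterations, inverse eigenvalue problems, FFT

## 1. Introduction

A positive definite Toeplitz system $Tx=y$ of order $n$ can be solved in $O(n^2)$ operations by Levinson's recursion [2], and in $O(n\log^2n)$ by superfast methods [3]. The standard iterative approach is the preconditioned conjugate gradient (PCG) method [4]. One family of preconditioners embeds $T$ in a circulant and takes the leading block of its inverse [5–8]. In those papers the added entries are essentially zeros or further coefficients of a generating function, and the analysis concerns eigenvalue clustering. Other work chooses the added entries to make the circulant nonnegative definite [9,10].

Ferreira and Domínguez [1] turned the embedding into a stationary iteration with two circular convolutions per step. For circulants of size $2n$ they characterized convergence. In the positive definite case they obtained the rate bound

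$$\rho\le\frac{(d-1)^2}{4d}\qquad\text{provided that}\qquad 1\le d<3+2\sqrt2, \tag{1}$$

where $d$ is a computable upper bound for the condition number of $T$. They observed that the iteration can diverge, and suggested that larger circulants might have theoretical advantages.

This paper determines the worst-case value of the larger sizes. Let $\rho_m(T)$ be the infimum of the spectral radius of the iteration over all nonsingular complex circulants of size $m$ with leading block $T$. Our main result, for $n\ge2$, is

$$\begin{aligned}
\rho_m(T)&=0\quad\text{for every nonsingular Toeplitz }T, &&\text{if } m\ge3n-1,\\
\sup_{T>0}\rho_m(T)&=1, &&\text{if } 2n\le m\le3n-2.
\end{aligned}\tag{2}$$

The supremum runs over Hermitian positive definite Toeplitz matrices and is not attained. Thus $n-1$ more equations remove every hypothesis behind (1) except nonsingularity, and replace its bound by any positive number. With one equation fewer, no uniform rate is possible.

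We also show that the iteration matrix can be made nilpotent for generic $T$ when $m=3n-1$, for all positive definite $T$ when $m\ge3n$, and for all nonsingular $T$ when $m\ge4n$. These proofs do not give fast algorithms for finding the free entries. A separate, constructive result at size $4n$ covers every positive definite $T$ with known spectral bounds, and at least halves the bound (1).

The closest tools come from the multiplicative inverse eigenvalue problem. We borrow the use of nested principal minors and widely separated scales from Fisher and Fuller [11] and Ballantine [12], and we apply a theorem of Friedland [13]. Rosenthal and Wang [14] proved that a fixed variety of multipliers, of dimension at least $n$ and with nonconstant determinant, assigns generic spectra to a *generic* matrix. This does not give (2), because our multipliers depend on $T$ and every nonsingular $T$ must be covered.

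Section 2 collects the background and Section 3 describes the iteration. Section 4 treats nonsingular matrices. Section 5 treats positive definite matrices and proves that the threshold is sharp.

## 2. Preliminaries

Throughout, $n\ge2$, and $T=[t_{i-j}]_{i,j=0}^{n-1}$ is a complex Toeplitz matrix. Positive definite matrices are Hermitian. Unless stated otherwise $m\ge2n$. We write $\Omega$ for the set of $m$th roots of unity, and put

$$r=m-2n+1,\qquad t(z)=\sum_{|k|<n}t_kz^k,\qquad v(z)=(1,z,\dots,z^{n-1})^{\mathsf T}.$$

The rank-one matrix $E(z)=v(1/z)v(z)^{\mathsf T}=[z^{j-i}]$ is Toeplitz. Vandermonde's determinant gives the following fact.

**(F1)** Any $2n-1$ matrices $E(z)$, at distinct nonzero points, form a basis of the Toeplitz matrices of order $n$.

A circulant $C=[c_{i-j}]$ of size $m$ is determined by its eigenvalues $\lambda(z)=\sum_kc_kz^k$, $z\in\Omega$. We identify $C$ with $\lambda$. Its leading block of order $n$ is

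$$\mathcal T(\lambda)=\frac1m\sum_{z\in\Omega}\lambda(z)E(z).$$

We call $\lambda$ an *extension* of $T$ if $\mathcal T(\lambda)=T$, and an *embedding* if, in addition, $C$ is nonsingular. The extensions are the functions

$$\lambda(z)=t(z)+z^np(z),\qquad \deg p<r. \tag{3}$$

The coefficients of the polynomial $p$ are the free entries. Polynomial interpolation gives a second fact.

**(F2)** The values of an extension at any $r$ points of $\Omega$ can be prescribed arbitrarily. The extension is a linear function of these values and of $T$.

For a finite set $X$ of nonzero points, define

$$q_X(z)=\prod_{w\in X}(z-w),\qquad \Delta(X)=\det\big[v(z)^{\mathsf T}\,T\,v(1/w)\big]_{z,w\in X}.$$

Let $\sigma_k(A)$ be the $k$th elementary symmetric function of the eigenvalues of $A$. The Cauchy–Binet formula yields

$$m^k\sigma_k\big(\mathcal T(\mu)T\big)=\sum_{X\subset\Omega,\ |X|=k}\Delta(X)\prod_{z\in X}\mu(z). \tag{4}$$

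For a set of $n$ points, $\Delta$ is $\det T$ times two Vandermonde determinants. Hence, if $T$ is nonsingular and $|X|=n-1$,

$$\Delta(X\cup\{z\})=c_X\,z^{1-n}q_X(z)^2,\qquad c_X\ne0. \tag{5}$$

We use three known results.

- *Friedland's theorem* ([13, Theorem 2.3]; see also [14]). If all principal minors of $A\in\mathbb C^{n\times n}$ are nonzero, then every monic polynomial of degree $n$ is the characteristic polynomial of $DA$ for at least one, and only finitely many, diagonal matrices $D$.
- *The dominant morphism theorem* [15, Chapter AG]. If $n$ rational functions on $\mathbb C^r$ are algebraically independent, then they map any nonempty Zariski open set on which they are defined onto a set containing a nonempty Zariski open subset of $\mathbb C^n$. The image is therefore dense in the usual topology.
- *Rouché's theorem in several variables* [16]. If a holomorphic map from an open subset of $\mathbb C^n$ to $\mathbb C^n$ has an isolated zero, then every holomorphic map uniformly close enough to it on a small closed ball about that zero has a zero in the ball.

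## 3. The method

Let $C$ be an embedding of $T$. Given $x_k$, the iteration of [1] proceeds as follows.

1. Pad $x_k$ with zeros, multiply by $C$, and overwrite the first $n$ entries of the result with $y$.
2. Multiply by $C^{-1}$, and keep the first $n$ entries as $x_{k+1}$.

The first step produces $C\binom{x_k}{0}+\binom{y-Tx_k}{0}$. Therefore

$$x_{k+1}=x_k+B(y-Tx_k),\qquad B=\mathcal T(1/\lambda),$$

where $B$ is the leading block of $C^{-1}$. Each step multiplies the error by $I-BT$. The iteration converges to the solution from every starting vector exactly when $\rho(I-BT)<1$, and

$$\rho_m(T)=\inf\{\rho(I-BT):\ C\text{ is an embedding of }T\text{ of size }m\}.$$

If $I-BT$ is nilpotent, then $x_n$ is the exact solution. Everything below concerns this same iteration, with different choices of $p$ in (3).

## 4. Analysis of the algorithm

The minors $\Delta(X)$ can vanish even when $T$ is nonsingular. We first show that a nested family of nonzero minors always exists.

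**Lemma 1.** *Let $T$ be nonsingular. There are distinct points $z_1,\dots,z_{n-2}\in\Omega$ such that, with $X_k=\{z_1,\dots,z_k\}$, we have $\Delta(X_k)\ne0$ for $k\le n-2$, and $\Delta(X_{n-2}\cup\{z\})\ne0$ for all but at most two $z\in\Omega\setminus X_{n-2}$.*

**Proof.** Let $J$ be the reversal matrix. Then $H=TJ$ is symmetric and nonsingular. Put

$$K(z,w)=v(z)^{\mathsf T}Hv(w)=w^{n-1}v(z)^{\mathsf T}Tv(1/w).$$

The determinant $D(X)=\det[K(z,w)]_{z,w\in X}$ vanishes exactly when $\Delta(X)$ does. Call $X$ *good* if $D(X)\ne0$ and $D(X\cup\{z\})$ is a nonzero polynomial in $z$. The empty set is good, since $K(z,z)=z^{n-1}\sum_k(n-|k|)t_kz^k$.

Let $X$ be good, with $k=|X|\le n-2$. The Schur complement

$$K(z,w)-K(z,X)K(X,X)^{-1}K(X,w)$$

vanishes when $z$ or $w$ lies in $X$. It therefore equals $q_X(z)q_X(w)\tilde K(z,w)$, where $\tilde K$ is symmetric and has degree less than $n-k$ in each variable. The coefficient matrix of the Schur complement differs from $H$ by a matrix of rank at most $k$. Hence the coefficient matrix of $\tilde K$, which has order $n-k$, is nonsingular. Moreover,

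$$\begin{aligned}
D(X\cup\{w\})&=D(X)\,q_X(w)^2\tilde K(w,w),\\
D(X\cup\{w,z\})&=D(X)\,q_X(w)^2q_X(z)^2\big[\tilde K(w,w)\tilde K(z,z)-\tilde K(z,w)^2\big].
\end{aligned}$$

For $w\notin X$, the set $X\cup\{w\}$ can fail to be good in two ways. The first is $\tilde K(w,w)=0$, which holds for at most $2(n-k-1)$ points. The second is that $\tilde K(w,w)\neq0$ and the bracket vanishes identically in $z$. This holds for at most one point. Indeed, two such points $w\ne w'$ would make the polynomials $\tilde K(\cdot,w)$ and $\tilde K(\cdot,w')$ proportional. That is impossible, because the coefficient matrix is nonsingular and has order at least two.

Including the points of $X$, at most $k+2(n-k-1)+1<2n\le m$ points are excluded. We can thus build good sets $X_1\subset\dots\subset X_{n-2}$ in $\Omega$. For $k=n-2$ the nonzero polynomial $\tilde K(w,w)$ has degree at most two, which gives the last assertion. □

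The next theorem contains the first half of (2).

**Theorem 1.** *Let $T$ be a nonsingular Toeplitz matrix. As $C$ ranges over the complex embeddings of size $m$, the characteristic polynomials of $I-BT$ are dense among the monic polynomials of degree $n$ if and only if $m\ge3n-1$. In particular, $\rho_m(T)=0$ for all $m\ge3n-1$.*

**Proof.** Put $e_k=m^k\sigma_k(BT)$ for $1\le k\le n$. These are rational functions of the $r$ free entries. If $m\le3n-2$, then $r<n$, so they are algebraically dependent and their values lie in a hypersurface.

Assume now that $r\ge n$. By the dominant morphism theorem, it suffices to show that $e_1,\dots,e_n$ are algebraically independent. Take $z_1,\dots,z_{n-2}$ from Lemma 1, and a further point $z_{n-1}\in\Omega$ for which $X=X_{n-1}$ satisfies $\Delta(X)\ne0$. Write $q=q_X$. Let $\mathcal F$ be the affine space of extensions that vanish on $X$, and define on $\mathcal F$ the rational function

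$$\phi(\lambda)=\sum_{z\in\Omega\setminus X}\frac{z^{1-n}q(z)^2}{\lambda(z)}.$$

By (F2), no denominator vanishes identically on $\mathcal F$.

*Step 1: if $\phi$ is nonconstant, then the $e_k$ are algebraically independent.* Use as coordinates the values $\xi_i=\lambda(z_i)$, $1\le i<n$, and the vector $s$ of values of $\lambda$ at $r-n+1$ further points. For $z\notin X$, the function $1/\lambda(z)$ is a formal power series in $\xi$ over the field $\mathbb C(s)$.

Order the monomials in $\xi$ lexicographically by their exponents. By (4) and (5), the least term of $e_k$ is

$$\frac{\Delta(X_k)}{\xi_1\cdots\xi_k}\quad(k<n),\qquad\qquad \frac{c_X\,\phi(s)}{\xi_1\cdots\xi_{n-1}}\quad(k=n).$$

Least terms multiply. Thus the least monomial of $e_1^{a_1}\cdots e_n^{a_n}$ determines $a_1,\dots,a_{n-2}$ and $a_{n-1}+a_n$.

Suppose that a nontrivial polynomial relation holds among the $e_k$, and collect its terms with the smallest least monomial. These terms have distinct exponents $a_n$. The coefficient of that monomial is therefore a nonzero complex polynomial evaluated at $\phi$, and it must vanish. This forces $\phi$ to be constant.

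*Step 2: $\phi$ is nonconstant when $m\ge3n$.* Here $r\ge n+1$. By (F2), the values of $\lambda\in\mathcal F$ at any two points outside $X$ can be prescribed independently. The denominators of $\phi$ thus vanish on distinct hyperplanes. The numerators are nonzero, so $\phi$ has poles.

*Step 3: when $m=3n-1$, some admissible $z_{n-1}$ makes $\phi$ nonconstant.* Now $\mathcal F$ is the line

$$\lambda=\lambda_0+s\,z^nq,\qquad \lambda_0=t+z^np_0,\qquad s\in\mathbb C,$$

where $\deg p_0\le n-2$ and $\lambda_0$ vanishes on $X$. Write $\lambda_0=qg$, where $g$ is a Laurent polynomial with exponents in $[1-n,n-1]$. Since $z^{1-n}=z^{2n}$ on $\Omega$, for large $|s|$ we have

$$\phi=\sum_{z\in\Omega}\frac{z^nq}{s+z^{-n}g}=\frac1s\sum_{\Omega}z^nq-\frac1{s^2}\sum_{\Omega}\lambda_0+\frac1{s^3}\sum_{\Omega}z^{-n}qg^2-\cdots.$$

It suffices to find one nonzero coefficient. The coefficient of $s^{-2}$ is $-mt_0$, so we may assume that $t_0=0$. Split $t=t_++t_-$ into its positive and negative powers.

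The exponents of $z^{-n}qg^2$ lie in $[2-3n,2n-3]$, and the only multiple of $m$ in this range is zero. The coefficient of $s^{-3}$ is thus $m\Gamma$, where

$$\Gamma=\operatorname*{Res}_{z=0}\frac{\lambda_0^2}{z^{n+1}q}=\operatorname*{Res}_{z=0}\frac{z^{-n-1}t^2+2z^{-1}t_-p_0}{q}.$$

The terms omitted in the second expression are analytic at zero. The last fraction is $O(z^{-2})$ at infinity, so its residues sum to zero. On $X$ we have $p_0=-z^{-n}t$ and $z^{-n-1}=z^{2n-2}$. Using also $t^2-2t_-t=t_+^2-t_-^2$, we obtain

$$\Gamma=\sum_{z\in X}\frac{R(z)}{q'(z)},\qquad R=z^{2n-2}t_-^2-z^{-n-1}t_+^2.$$

This is the divided difference of $R$ on $X$. Let $\ell$ be the polynomial of degree at most $n-3$ that interpolates $R$ on $X_{n-2}$, with $\ell=0$ if $n=2$. Then

$$\Gamma=\frac{(R-\ell)(z_{n-1})}{q_{X_{n-2}}(z_{n-1})}.$$

We claim that $R-\ell\not\equiv0$. The first term of $R$ has exponents in $[0,2n-4]$, and the second has exponents in $[1-n,n-3]$. Row $\lfloor n/2\rfloor$ of $T$ is nonzero, so $t_k\ne0$ for some $k$ with $1\le|k|\le n/2$. If $k>0$, the second term contains a negative power. If $k<0$, the first term contains a power with exponent at least $n-2$. In either case, neither the other term nor $\ell$ can cancel that power. This proves the claim.

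The exponents of $R-\ell$ lie in $[1-n,2n-4]$, so it has at most $3n-5$ nonzero roots. It is therefore nonzero at four or more points of $\Omega$, none of which lies in $X_{n-2}$. Lemma 1 excludes at most two of them. Any remaining point can serve as $z_{n-1}$. □

To pass from small spectral radius to finite termination, we need to prevent $C^{-1}$ from growing without bound. For $2n\le m\le3n-1$, call a Toeplitz matrix *regular* if

1. its minors $\Delta(X)$ are nonzero for all $X\subset\Omega$ with $1\le|X|\le r$, and
2. it is not a linear combination of $2n-2$ of the matrices $E(z)$, $z\in\Omega$.

The first condition resembles the nondegeneracy condition of [14], and holds for the identity. The second excludes finitely many hyperplanes. The regular matrices thus form a nonempty Zariski open set. When $r<n$ they may be singular, and Section 5 will exploit this.

**Lemma 2.** *Let $2n\le m\le3n-1$, and let Toeplitz matrices $T_j$ converge to a regular matrix $T_*$. If $\lambda_j$ is an embedding of $T_j$ and the numbers $\rho(I-B_jT_j)$ are bounded, then the functions $1/\lambda_j$ are uniformly bounded.*

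**Proof.** Suppose not. Along a subsequence, $M_j=\max_\Omega|1/\lambda_j|\to\infty$ and $1/(M_j\lambda_j)\to\mu\ne0$. Let $X$ be the support of $\mu$, and let $k=|X|$. Then $\lambda_j\to0$ on $X$.

If $k>r$, then by (F2) the $\lambda_j$ converge to an extension of $T_*$ that vanishes on $X$. This extension has at most $m-r-1=2n-2$ nonzero values, contrary to condition 2.

Hence $k\le r$. By (4) and condition 1,

$$m^kM_j^{-k}\sigma_k(B_jT_j)\longrightarrow\Delta(X)\prod_{z\in X}\mu(z)\ne0,$$

where $\Delta$ refers to $T_*$. This is impossible, because the eigenvalues of $B_jT_j$ are bounded. □

**Theorem 2.** *If $m=3n-1$ and $T$ is regular, then some complex embedding of size $m$ makes $I-BT$ nilpotent.*

**Proof.** Since $r=n$, condition 1 implies that $T$ is nonsingular. Theorem 1 gives embeddings $\lambda_j$ with $\rho(I-B_jT)\to0$. By Lemma 2 we may assume that $1/\lambda_j\to\mu$. Then $I-\mathcal T(\mu)T$ is nilpotent, so $\mathcal T(\mu)$ has rank $n$, and $\mu$ is nonzero at $n$ or more points. By (F2), the $\lambda_j$ converge to an extension $\lambda$. Since $\lambda\mu=1$, it is the required embedding. □

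From size $4n$ on, the exceptional matrices disappear. The reason is that the leading blocks of $C$ and $C^{-1}$ can then be prescribed independently. For a Toeplitz matrix $U=[u_{i-j}]$, put $|U|=\sum_k|u_k|$, so that $\|U\|_2\le|U|$.

**Theorem 3.** *Let $T$ and $P$ be any Toeplitz matrices of order $n$, and let $m\ge4n$. Then $T$ has an embedding of size $m$ with $B=P$.*

*For $m=4n$, an embedding of $T$ with $|B-P|\le16^{-j}/4$ can be computed in $O((j+1)n\log n)$ arithmetic operations. At this size, both the exact and the approximate constructions are real if $T$ and $P$ are real.*

**Proof.** Split $\Omega$ into two sets $\Omega_1,\Omega_2$, each with at least $2n$ points. Let $\mathcal T_i$ be the part of the sum $\mathcal T$ taken over $\Omega_i$. By (F1), $\mathcal T_i$ has a linear right inverse $\mathcal R_i$. Also by (F1), for each point of $\Omega_i$ the kernel of $\mathcal T_i$ contains a function that is nonzero there. A generic combination $w_i$ of these functions vanishes nowhere on $\Omega_i$.

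Given Toeplitz matrices $U,V$ and a number $L>0$, define

$$\lambda=Lw_1+\mathcal R_1U\ \text{ on }\Omega_1,\qquad 1/\lambda=Lw_2+\mathcal R_2V\ \text{ on }\Omega_2.$$

With $G_i(U)=\mathcal T_i\big(1/(Lw_i+\mathcal R_iU)\big)$, we have

$$\mathcal T(\lambda)=U+G_2(V),\qquad \mathcal T(1/\lambda)=V+G_1(U). \tag{6}$$

Let $M=\max(|T|,|P|)$. Choose $L$ so large that, on the ball $|U|\le M+1$, the denominators do not vanish, $|G_i|\le1/4$, and $G_i$ has Lipschitz constant at most $1/4$. Define

$$V_0=P,\qquad U_j=T-G_2(V_j),\qquad V_{j+1}=P-G_1(U_j). \tag{7}$$

The iterates stay in the ball, and $|V_{j+1}-V_j|\le16^{-j}/4$. By (6), the pair $(U_j,V_j)$ gives an embedding of $T$ with $B-P=V_j-V_{j+1}$. The limiting pair gives $B=P$.

For $m=4n$, take

$$\Omega_1=\{z^{2n}=1\},\quad \Omega_2=\{z^{2n}=-1\},\quad w_i=2z^n,\quad \mathcal R_iU=2u,\quad L=M+2,$$

where $u(z)=\sum_ku_kz^k$. To verify these choices, write each function on $\Omega_i$ uniquely as $f=\sum_{k=1-n}^nf_kz^k$. Then $\mathcal T_i(f)$ has diagonals $f_k/2$, $|k|<n$. The norm $\sum|f_k|$ is submultiplicative, and multiplication by $z^n$ preserves it.

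On the ball, the Neumann series bounds the norm of $(Lz^n+u)^{-1}$ by $1/(L-|U|)\le1$. The identity $f^{-1}-g^{-1}=f^{-1}(g-f)g^{-1}$ bounds its Lipschitz constant by one. The required bounds on $G_i$ follow.

Each evaluation of $G_i$ takes two FFTs of length $2n$ and diagonal scalings. Both sets $\Omega_i$ are closed under conjugation, so real data give real iterates and real circulants. □

**Theorem 4.** *If $T$ is a nonsingular Toeplitz matrix and $m\ge4n$, then every monic polynomial of degree $n$ is the characteristic polynomial of $I-BT$ for some complex embedding of size $m$. In particular, $I-BT$ can be made nilpotent.*

**Proof.** By Lemma 1 and (5), for each $k\le n$ the minor $\Delta(\{\zeta_1,\dots,\zeta_k\})$ is a nonzero Laurent polynomial in the $\zeta_i$. Hence, for generic complex $\zeta_1,\dots,\zeta_n$, all principal minors of $A=[v(\zeta_i)^{\mathsf T}Tv(1/\zeta_j)]$ are nonzero.

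If $P=\sum_i\mu_iE(\zeta_i)$, then $PT$ and $\operatorname{diag}(\mu)A$ have the same characteristic polynomial. Friedland's theorem lets us prescribe it, and Theorem 3 gives an embedding with $B=P$. □

**Remark.** The matrix $T^*$ is Toeplitz. Taking $P=T^*/\|T\|_2^2$ in Theorem 3 shows that every real nonsingular Toeplitz matrix has a *real* convergent embedding of size $4n$.

Arbitrarily small spectral radius, however, may require complex entries. Let $T=HJ$, where $H$ is the Hilbert matrix of order three. For a real embedding, $JB$ is a real Hankel matrix, and

$$\rho(I-BT)=\big\|H^{1/2}(H^{-1}-JB)H^{1/2}\big\|_2.$$

Since $H^{-1}$ is not Hankel, this is bounded away from zero, whatever the size.

## 5. Analysis for positive definite matrices

For positive definite matrices, convergence itself is available at every size $m\ge2n$, with no restriction on the condition number. We write $\mathbf 1$ for a vector of ones.

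**Theorem 5.** *If $T$ is a positive definite Toeplitz matrix and $m\ge2n$, then $\rho_m(T)<1$. If $T$ is real and $m$ is odd, there is a real convergent embedding.*

**Proof.** In both cases below, $s$ is real and tends to $+\infty$.

Let $m=2h$, and take $\lambda=t+\mathrm is\,z^h$. Since $z^{2h}=1$,

$$1/\lambda=-\mathrm iz^h/s+t/s^2+O(s^{-3}).$$

As $\mathcal T(z^h)=0$, we get $s^2BT\to T^2$. Each eigenvalue of $BT$ has the form $s^{-2}(\gamma+o(1))$ with $\gamma>0$, and so it eventually lies in the disc $|1-\beta|<1$.

Let $m=2h+1$. Put $\eta=\mathbf 1^{\mathsf T}T\mathbf 1/m>0$, and take

$$\lambda=\lambda_0+sw,\qquad \lambda_0=t+(\eta-t(1))z^h,\qquad w=z^h(z-1).$$

This extension is nonsingular for large $s$, and its circulant is real if $T$ is real. Since $\lambda(1)=\eta$, we have $B\to\mathbf 1\mathbf 1^{\mathsf T}/(m\eta)$. One eigenvalue of $BT$ therefore tends to one.

To locate the others, identify each vector $f$ with the polynomial $v(z)^{\mathsf T}f$. Then

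$$f^*Bg=\frac1m\sum_{z\in\Omega}\frac{\overline{f(z)}\,g(z)}{\lambda(z)}.$$

Use the basis $f_0=1$, $f_j=z^{j-1}(z-1)$, $1\le j<n$. On $\Omega$ we have $\bar w=-w$ and $|z-1|^2=-w^2$. For $z\ne1$,

$$\frac1\lambda=\frac1{sw}-\frac{\lambda_0}{s^2w^2}+O(s^{-3}).$$

Using $\mathcal T(w)=0$ and $\mathcal T(\lambda_0)=T$, we find for $i,j\ge1$ that

$$f_0^*Bf_j=-\frac1{ms}+O(s^{-2}),\qquad f_i^*Bf_0=\frac1{ms}+O(s^{-2}),\qquad f_i^*Bf_j=\frac{t_{i-j}-\eta/m}{s^2}+O(s^{-3}).$$

Let $F_s=[f_0,sf_1,\dots,sf_{n-1}]$, let $Q=[f_i^*T^{-1}f_j]_{i,j\ge1}$, and let $T'$ be the leading block of $T$ of order $n-1$. Locally uniformly in $\gamma$,

$$F_s^*\big(B-\gamma s^{-2}T^{-1}\big)F_s\longrightarrow\begin{bmatrix}1/(m\eta)&-\mathbf 1^{\mathsf T}/m\\ \mathbf 1/m&T'-\eta\mathbf 1\mathbf 1^{\mathsf T}/m-\gamma Q\end{bmatrix}.$$

The determinant of the limit is $(m\eta)^{-1}\det(T'-\gamma Q)$. It has $n-1$ positive roots $\gamma_i$, counted with multiplicity, because $T'$ and $Q$ are positive definite. By Hurwitz's theorem, the remaining eigenvalues of $BT$ are $s^{-2}(\gamma_i+o(1))$. For large $s$, all $n$ eigenvalues lie in the disc $|1-\beta|<1$. □

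The rates just obtained are close to one. Below size $3n-1$ this cannot be avoided in the worst case, which is the second half of (2).

**Theorem 6.** *If $2n\le m\le3n-2$, then the supremum of $\rho_m(T)$ over Hermitian positive definite Toeplitz matrices equals one. Over real nonsingular Toeplitz matrices the supremum is at least one.*

**Proof.** Here $r\le n-1$. Consider the singular Toeplitz matrices

$$T_*=\sum_{i=1}^{n-1}a_iE(\zeta_i).$$

Regularity of $T_*$ amounts to the nonvanishing of finitely many Laurent polynomials in $(a,\zeta)$. We check that none of them is identically zero.

For condition 2, (F1) shows that the hyperplane spanned by $2n-2$ of the matrices $E(z)$, $z\in\Omega$, does not contain $E(\zeta_1)$ when $\zeta_1\notin\Omega$.

For condition 1, let $|X|=k\le n-1$. Take $a_1=\dots=a_k=1$ and the other weights zero. Then

$$\Delta(X)=\det\big[v(z)^{\mathsf T}v(1/\zeta_i)\big]_{z\in X,\,i\le k}\ \det\big[v(\zeta_i)^{\mathsf T}v(1/w)\big]_{i\le k,\,w\in X}.$$

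Each factor evaluates $k$ linearly independent functions at $k$ variable points, so neither is identically zero.

A nonzero Laurent polynomial cannot vanish for all $a_i>0$ and $|\zeta_i|=1$. Hence there is a regular $T_*$ that is singular and positive semidefinite. The matrices $T_j=T_*+I/j$ are positive definite.

Suppose that $\rho_m(T_j)<\theta<1$ for infinitely many $j$, and choose embeddings with $\rho(I-B_jT_j)<\theta$. Then $|\det(B_jT_j)|\ge(1-\theta)^n$. But the $B_j$ are bounded by Lemma 2, while $\det T_j\to0$. This contradiction shows that $\liminf_j\rho_m(T_j)\ge1$. Theorem 5 gives the matching upper bound.

For real matrices, choose $a_i>0$ and $\zeta_i>0$ instead. Then $T_j$ is real, it is nonsingular for large $j$, and the same argument applies. □

One step above the threshold, finite termination is possible for every positive definite matrix.

**Theorem 7.** *If $T$ is a positive definite Toeplitz matrix and $m\ge3n$, then some complex embedding of size $m$ makes $I-BT$ nilpotent.*

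**Proof.** Fix $X\subset\Omega$ with $|X|=n$. The matrix $[v(z)^{\mathsf T}Tv(1/w)]_{z,w\in X}$ is positive definite, so all its principal minors are nonzero. Put $P_\mu=m^{-1}\sum_{z\in X}\mu(z)E(z)$. By Friedland's theorem, the equations

$$\sigma_k(P_\mu T)=\binom nk,\qquad 1\le k\le n, \tag{8}$$

have an isolated solution $\mu^0\in\mathbb C^X$. The equation with $k=n$ shows that $\mu^0$ has no zero entry.

For $\mu$ in a small closed ball about $\mu^0$, let $\lambda_\mu$ be the extension (3) with $\deg p<n$ that equals $1/\mu$ on $X$. Since $r\ge n+1$, the function $\lambda_\mu+sz^nq_X$ is also an extension. For large $s$ it is nonsingular throughout the ball. Its block $B$ is holomorphic in $\mu$ and tends uniformly to $P_\mu$ as $s\to\infty$.

By Rouché's theorem, for large $s$ the equations (8) still have a solution when $P_\mu$ is replaced by $B$. For that solution, all eigenvalues of $BT$ equal one. □

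### 5.1. An explicit and optimal contraction factor

The spectral radius describes the asymptotic behavior of the error. We now ask how much can be guaranteed at every step, in the energy norm $\|x\|_T=(x^*Tx)^{1/2}$. Define

$$\psi(\kappa)=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}<1,\qquad \kappa\ge1.$$

The upper bound below uses the classical Chebyshev preconditioner of degree one. This preconditioner is Toeplitz, so Theorem 3 realizes it within the method.

**Theorem 8.** *Let $T$ be a positive definite Toeplitz matrix with spectrum in $[a,b]$, where $a>0$. Then $T$ has an embedding of size $4n$, real if $T$ is real, such that*

$$\|I-BT\|_T=\|I-BT\|_2\le\psi(b/a).$$

*Conversely, for each $n\ge3$ and $\kappa\ge1$ there is a real positive definite Toeplitz matrix with condition number $\kappa$ for which every embedding, of any size, satisfies $\|I-BT\|_T\ge\psi(\kappa)$.*

**Proof.** Apply Theorem 3 with

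$$P=\frac{8}{a^2+6ab+b^2}\big((a+b)I-T\big).$$

Then $I-BT$ is a real polynomial in $T$, so both norms equal its spectral radius. On $[a,b]$, the function $x(a+b-x)$ ranges from $ab$ to $(a+b)^2/4$. This gives the bound $(b-a)^2/(a^2+6ab+b^2)=\psi(b/a)$.

For the converse, put $\beta=(\kappa-1)/(\kappa+1)$. Let $t_0=1$ and $t_{n-1}=t_{1-n}=\beta$, with all other $t_k$ zero. The eigenvalues of $T$ are $1$ and $1\pm\beta$, so its condition number is $\kappa$. The first two diagonal entries of $T^{-1}$ are $1/(1-\beta^2)$ and $1$. In contrast, $B$ has a constant diagonal, say $\delta$.

Let $\theta=\|I-BT\|_T=\|I-T^{1/2}BT^{1/2}\|_2$. Then $|x^*(T^{-1}-B)x|\le\theta\,x^*T^{-1}x$ for all $x$. The first two coordinate vectors give

$$\Big|\frac1{1-\beta^2}-\delta\Big|\le\frac{\theta}{1-\beta^2},\qquad |1-\delta|\le\theta.$$

By the triangle inequality, $\theta\ge\beta^2/(2-\beta^2)=\psi(\kappa)$. □

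**Remark.** Scale $T$ so that $b=1$. Stopping (7) at index $j$ adds at most $16^{-j}/4$ to either norm. Given $a$ and $b$, an embedding with contraction factor $\psi(b/a)+\varepsilon$, $0<\varepsilon<1$, can thus be computed in $O(n\log n\,\log(2/\varepsilon))$ arithmetic operations.

### 5.2. Comparison and discussion

At size $2n$ the circulant is $\begin{bmatrix}T&S\\S&T\end{bmatrix}$, with $S=S_0+\alpha I$ and $\alpha$ the only free entry. The number $d$ in (1) is $b/a$, where

$$2a=\lambda_{\min}(T+S_0)+\lambda_{\min}(T-S_0),\qquad 2b=\lambda_{\max}(T+S_0)+\lambda_{\max}(T-S_0),$$

and the analysis of [1] needs $a>0$. The interval $[a,b]$ contains the spectrum of $T$. From the same data, Theorem 8 therefore gives

$$\rho\le\psi(d)\le\frac12\cdot\frac{(d-1)^2}{4d},$$

with no upper limit on $d$. At $d=3+2\sqrt2$, where the bound (1) reaches one, the new bound is $1/3$. The price is that the transforms are twice as long.

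Theorem 5 can also be made explicit at size $2n$. There $BT=(I-(T^{-1}S)^2)^{-1}$, so the iteration converges exactly when $\operatorname{Re}\nu^2<1/2$ for every eigenvalue $\nu$ of $T^{-1}S$. This restates [1, Theorem 2]. If $T$ is positive definite and $\alpha=\mathrm i\tau$, then

$$\nu=\frac{x^*S_0x+\mathrm i\tau}{x^*Tx}$$

for a unit eigenvector $x$. Since $S_0$ is Hermitian, every $\tau\ge\|S_0\|_2$ gives $\operatorname{Re}\nu^2\le0$. The circulant is then nonsingular and the iteration converges.

Real values of $\alpha$ do not suffice. Take $T=I+(5/n)\mathbf 1\mathbf 1^{\mathsf T}$, which has condition number six. The eigenvalues $\nu$ are $\alpha'=\alpha-5/n$ and $(5+\alpha')/6$, and they cannot both lie in $(-1/\sqrt2,1/\sqrt2)$. The unique embedding of size $2n-1$ also diverges, since $BT$ then has the eigenvalue $6\big(1-5/(11-5/n)\big)>2$. The least size that admits convergence for all real positive definite Toeplitz matrices is therefore $2n$ with complex entries, and $2n+1$ with real entries.

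The table summarizes what complex free entries achieve.

| Size $m$ | Positive definite $T$ | Nonsingular $T$ |
|---|---|---|
| $2n\le m\le3n-2$ | $\rho_m<1$, with supremum $1$ | supremum of $\rho_m$ at least $1$ |
| $m=3n-1$ | $\rho_m=0$ | $\rho_m=0$, attained if $T$ is regular |
| $3n\le m<4n$ | $\rho_m=0$, attained | $\rho_m=0$ |
| $m\ge4n$ | any spectrum attained | any spectrum attained |

## 6. Conclusions

The divergence of the circulant embedding iteration can always be removed by a suitable choice of size and free entries. With complex entries, $3n-1$ is exactly the size from which the spectral radius can be made arbitrarily small for every nonsingular Toeplitz matrix. From size $4n$ on, any Toeplitz matrix can be realized as the leading block of the inverse circulant. This yields finite termination and, for positive definite matrices of order at least three, the optimal worst-case contraction in the energy norm.

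We do not have a fast procedure for the embeddings of Theorems 1, 2, 4 and 7, and a small spectral radius does not exclude transient growth or sensitivity to rounding. We therefore make no claim of a speed advantage over PCG. Two questions remain open: whether size $3n-1$ permits finite termination for every nonsingular Toeplitz matrix, and what the least size is at which all such matrices have a convergent embedding when no uniform rate is required.

## References

[1] P.J.S.G. Ferreira, M.E. Domínguez, Trading-off matrix size and matrix structure: Handling Toeplitz equations by embedding on a larger circulant set, Digital Signal Process. 20 (2010) 1711–1722.

[2] G.H. Golub, C.F. Van Loan, Matrix Computations, second edition, Johns Hopkins University Press, 1989.

[3] G.S. Ammar, W.B. Gragg, Superfast solution of real positive definite Toeplitz systems, SIAM J. Matrix Anal. Appl. 9 (1988) 61–76.

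[4] R.H. Chan, M.K. Ng, Conjugate gradient methods for Toeplitz systems, SIAM Rev. 38 (1996) 427–482.

[5] R.H. Chan, K.-P. Ng, Toeplitz preconditioners for Hermitian Toeplitz systems, Linear Algebra Appl. 190 (1993) 181–208.

[6] M. Hanke, J.G. Nagy, Toeplitz approximate inverse preconditioner for banded Toeplitz matrices, Numer. Algorithms 7 (1994) 183–199.

[7] T. Strohmer, Four short stories about Toeplitz matrix calculations, Linear Algebra Appl. 343–344 (2002) 321–344.

[8] M.E. Domínguez-Jiménez, P.J.S.G. Ferreira, A new preconditioner for Toeplitz matrices, IEEE Signal Process. Lett. 16 (2009) 758–761.

[9] A. Dembo, C.L. Mallows, L.A. Shepp, Embedding nonnegative definite Toeplitz matrices in nonnegative definite circulant matrices, with application to covariance estimation, IEEE Trans. Inform. Theory 35 (1989) 1206–1212.

[10] G.N. Newsam, C.R. Dietrich, Bounds on the size of nonnegative definite circulant embeddings of positive definite Toeplitz matrices, IEEE Trans. Inform. Theory 40 (1994) 1218–1220.

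[11] M.E. Fisher, A.T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc. 54 (1958) 417–425.

[12] C.S. Ballantine, Stabilization by a diagonal matrix, Proc. Amer. Math. Soc. 25 (1970) 728–734.

[13] S. Friedland, Inverse eigenvalue problems, Linear Algebra Appl. 17 (1977) 15–51.

[14] J. Rosenthal, X. Wang, The multiplicative inverse eigenvalue problem over an algebraically closed field, SIAM J. Matrix Anal. Appl. 23 (2001) 517–523.

[15] A. Borel, Linear Algebraic Groups, second edition, Springer, 1991.

[16] L.A. Aizenberg, A.P. Yuzhakov, Integral Representations and Residues in Multidimensional Complex Analysis, American Mathematical Society, 1983.
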